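\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\title{Almost Global Synchronization of Weakly Nonlinear van der Pol Oscillators at Every All-to-all Coupling Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that weakly nonlinear, self-sustained Rayleigh van der Pol oscillators need no coupling threshold to synchronize. Suppose that the oscillators are identical, that their nonlinear damping coefficients are nonnegative and not both zero, and that the ratio of their linear growth coefficient to their natural frequency is below an absolute constant. Then any number of them, joined by an identical full-state all-to-all coupling of any positive strength, converge exponentially to a common periodic solution from almost every initial condition. A small hardening Duffing term is allowed. The same conclusion holds for weakly nonlinear van der Pol oscillators coupled all-to-all through their velocities alone. We do not compute the constant, but we show that the full-state result fails without it.
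\end{abstract}

\maketitle

\begin{quotation}
Identical clocks that all pull on one another are expected to fall into step, however gentle the pull. For oscillators with an amplitude as well as a phase, proofs have typically required a strong pull or a favorable start. This paper removes both requirements for weakly nonlinear oscillators of van der Pol type. The initial states that fail to synchronize have zero volume, and the admissible nonlinearity does not shrink as the network grows or the coupling weakens.
\end{quotation}

\section{Introduction}

\textit{Complete synchronization} of limit-cycle oscillators is well understood at strong coupling. Contraction theory\cite{lohmiller,wang}, dissipativity\cite{stan}, and energy estimates\cite{duteil} give synchronization once the coupling dominates the instability of a single oscillator. Below this threshold, the available theorems usually restrict the initial condition. Tuna\cite{tuna} proved approximate synchronization of fast Li\'enard oscillators whose phases start in a semicircle. Recent results on exact synchronization of Stuart--Landau networks make a similar assumption\cite{millan,chen}. Synchronization from \textit{almost every} initial condition is known for pulse-coupled oscillators\cite{mirollo}, for phase models with an integrable or gradient structure\cite{watanabe,polyanskiy}, and for rotationally symmetric oscillators under a condition on the coupling\cite{colombino}.

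Zhang, Asadi-Zeydabadi, and Tagg\cite{zhang} studied all-to-all networks of \textit{Rayleigh van der Pol} (RvdP) oscillators by placing a trapping region inside the contraction region of a virtual system. Their theorem concerns damped oscillators. For self-sustained oscillators, their argument needs a coupling threshold, initial data in a disk, and a conjectured inequality. They also state, without proof, that for a small growth coefficient every nonzero trajectory approaches the limit cycle born at the Hopf bifurcation.

That statement has exceptions, since centrally symmetric configurations remain symmetric. We prove that the exceptions form a null set, and that one smallness condition on the oscillator serves for \textit{every} network size and \textit{every} positive coupling strength (Theorem \ref{thm:main}). We obtain the same result for the classical velocity-coupled \textit{van der Pol} (vdP) network (Corollary \ref{cor:vdp}). We know of no earlier result for these equations that is free of both a coupling threshold and a restriction on the initial phases. Only the all-to-all topology is treated here.

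Averaging alone does not give this result. The averaged network is a gradient system, but it is structurally unstable, and higher-order terms can change its attractors\cite{kori}. There are two specific obstacles. First, the critical values of its energy fill intervals as the network grows, so the usual Sard-type argument for perturbed gradient flows\cite{benaim} is not uniform in the size. We repair it by counting the oscillators in a moving trapping region. Second, the states with zero mean field form a continuum along which the true network may drift forever, and the spectral gap that makes them repelling closes at states with two opposite clusters. We carry an unstable cone through these states by first comparing a solution with itself one revolution later. Invariant cones are a classical tool\cite{katok}, and our use of a positive cone is modeled on monotone dynamics\cite{hirsch}.

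Section II collects two elementary tools. Section III proves almost global synchronization for a class of perturbed Stuart--Landau networks. Section IV applies this result to vdP oscillators and their Rayleigh and Duffing variants. The longer proofs are in the appendices.

We write $\av f=N^{-1}\sum_jf_j$ and $\|f\|^2=\av{|f|^2}$, and we identify $\mathbb C$ with $\mathbb R^2$, with inner product $z\cdot z'$. The positive constants $C,c$ and those in $O(\cdot)$ may change from line to line and never depend on $N$. Differential inequalities for Lipschitz functions hold almost everywhere.

\section{Contraction Theory and Invariant Cones}

\begin{definition}(\textbf{almost global synchronization})
A network of identical oscillators is almost globally synchronized if, for Lebesgue almost every initial condition, all oscillators converge exponentially to one and the same nonconstant periodic solution of the uncoupled equation.
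\end{definition}

In an all-to-all network, the oscillators interact only through averages. Regarding these averages as given functions of time yields a single planar equation that every oscillator solves, the \textit{virtual system}\cite{wang}.

\begin{lemma}\label{lem:contract}
Suppose that the symmetric part of the Jacobian of the virtual system is at most $-cI$, with $c>0$, on the segment joining two solutions for all large $t$. Then these solutions converge exponentially to each other.
\end{lemma}

\begin{proof}
Integrate the Jacobian along the segment; see Ref.~\onlinecite{lohmiller}.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\mathcal S\subset\mathbb R^n$ be measurable. Suppose that for each $z\in\mathcal S$ there is a nonempty open cone such that $z+v\notin\mathcal S$ for all sufficiently small $v\ne0$ in the cone. Then $\mathcal S$ is null.
\end{lemma}

\begin{proof}
No point of $\mathcal S$ is a Lebesgue density point of $\mathcal S$.
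\end{proof}

A family of solutions is called \textit{null} if its set of initial conditions is null. Preimages of null sets under the flow are null. Hence, to show that the solutions satisfying given bounds for all large $t$ are null, we may assume that the bounds hold from the initial time on.

\section{Complete Synchronization in the All-to-all Topology}

Fix $L\geqslant2$. In this section and in Appendices \ref{appA} and \ref{appB}, constants may depend on $L$.

\begin{definition}(\textbf{standard network})
A standard network with bounds $(L,\nu)$ is a system
\begin{equation}\label{std}
\dot z_j=\kappa^{-1}\big[i\Omega z_j+(1-|z_j|^2)z_j+g(z_j)\big]+M+k(z_j,\mathbf c),\qquad j=1,\dots,N,
\end{equation}
where $0<\kappa\leqslant L$, $M=\av z$, and $\mathbf c=\av{\mathbf C(z)}$. On $|z|\leqslant L$, $|\mathbf c|\leqslant L$, it satisfies:

1. $\|g\|_{C^4}\leqslant\nu$, $\|k\|_{C^4}\leqslant\nu$, $\|\mathbf C\|_{C^4}\leqslant L$, and $\Omega\geqslant1/\nu$;

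2. $g(0)=0$, and $g$ and $Dg$ vanish on the unit circle;

3. $\mathbf C$ has at most $L$ real components, each odd or even, and $k$ vanishes whenever the entries of $\mathbf c$ belonging to the odd components vanish.
\end{definition}

We consider only solutions with $|z_j(t)|\leqslant L$ for all $j$ and $t\geqslant0$.

\begin{theorem}\label{thm:std}
For each $L$ there is $\nu>0$ such that, in every standard network with bounds $(L,\nu)$ and every $N\geqslant2$, all differences $z_j-z_l$ decay exponentially, except on a null family of solutions.
\end{theorem}

Put $r_j=|z_j|$ and $R=|M|$.

\begin{lemma}\label{lem:local}
(a) Suppose that $R+\nu\leqslant\epsilon$ for large $t$, and that $\nu$ and $\kappa\epsilon$ are small. Then each oscillator is either \emph{central}, with $r_j\leqslant C\kappa\epsilon$ for large $t$, or \emph{peripheral}, with $|r_j-1|\leqslant C\kappa\epsilon$ for large $t$.

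(b) There is $\kappa_0>0$ such that, for $\kappa\leqslant\kappa_0$, part (a) applies with $\epsilon=L+1$, and the solutions having a central oscillator are null.
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Call a solution \textit{regular} if $\kappa>\kappa_0$ or all its oscillators are peripheral. For large $t$, a regular solution has $|r_j-1|\leqslant C\kappa$, and so $g/\kappa$ and $Dg/\kappa$ are $O(\nu)$ along it.

\subsection{The Energy and a Moving Trapping Region}

In the frame rotating at speed $\Omega/\kappa$, a regular solution obeys
\[
\dot z_j=G_j+O(\nu),\qquad G_j=\kappa^{-1}(1-r_j^2)z_j+M .
\]
The quantities $G_j$ and the energy $E=\av{(1-r^2)^2}/(4\kappa)-R^2/2$ are bounded, and
\begin{equation}\label{energy}
\dot E\leqslant-\|G\|^2+C\nu,\qquad|\dot M|\leqslant\|G\|+C\nu .
\end{equation}

Let $\nu\leqslant\theta$. An interval of length at least $1$ is \textit{$\theta$-quiet} if $\sup E-\inf E\leqslant\theta$ on it. Then $\int\|G\|^2\leqslant C\theta$ over subintervals of length at most $2$. Thus each of its times is within distance $1$ of one at which $\|G\|\leqslant C\sqrt\theta$. Piecewise linear interpolation of $M$ gives a function $\hat M$ with
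\begin{equation}\label{smooth}
|M-\hat M|+|\ddt\hat M|\leqslant C\sqrt\theta .
\end{equation}

Fix $\epsilon>0$ and $0<c_0\leqslant1/2$, and put $\chi=\arg(z/\hat M)$. On a $\theta$-quiet interval where $R\geqslant\epsilon$, an oscillator with $r\geqslant c_0$ satisfies
\begin{equation}\label{polar}
\dot\chi=-(R/r)\sin\chi+o(1),\qquad\dot r=\kappa^{-1}r(1-r^2)+R\cos\chi+o(1)
\end{equation}
as $\theta\to0$. Therefore $\Sigma=\{r\geqslant c_0,\ |\chi|\leqslant\pi/4\}$ is a moving trapping region for small $\theta$.

\begin{proposition}\label{prop:quiet}
Let $\delta,\theta>0$ be small. If $\nu$ is small in terms of them, then every regular solution is $\theta$-quiet on a half-line, on which either $R\leqslant\delta$ throughout or $R\geqslant\delta/2$ throughout.
\end{proposition}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{Coherent Solutions}

\begin{proposition}\label{prop:coh}
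Let $\delta>0$, and let $\nu\leqslant\theta$ be small in terms of $\delta$. Among the regular solutions that are $\theta$-quiet with $R\geqslant\delta/2$ on a half-line, all but a null family have exponentially decaying differences $z_j-z_l$.
\end{proposition}

\begin{proof}
Here constants may depend on $\delta$, and $o(1)$ refers to $\theta\to0$.

First, $r_j\geqslant c_0$ for large $t$, for a suitable $c_0>0$. This is clear if $\kappa\leqslant\kappa_0$. Otherwise choose $c_0$ so that $|G_j-M|\leqslant\delta/100$ whenever $r_j\leqslant10c_0$. An oscillator with $r_j\leqslant c_0$ then moves almost parallel to $\hat M$ until it is trapped in $\Sigma$.

By Eq.~(\ref{polar}), there are constant signs $e_j=\pm1$ with $e^{i\chi_j}=e_j+o(1)$ for large $t$. At least one sign is positive, because $R=\av{r\cos\chi}+o(1)$. In logarithmic coordinates the virtual system is
\begin{equation}\label{log}
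\ddt\log z=\kappa^{-1}(i\Omega+1-r^2)+M/z+(g/\kappa+k)/z .
\end{equation}
The last term is $O(\nu)$ in $C^1$ on the relevant annulus. The symmetric part of the Jacobian is therefore at most $(-(R/r)\cos\chi+o(1))I$. If all $e_j=1$, Lemma \ref{lem:contract} applies.

It remains to show that the solutions with a given list of mixed signs are null. Take two of them, initially close, and write $e_j(\log z_j'-\log z_j)=\xi_j+i\eta_j$, with continuous logarithms. Consider the cone
\[
\eta_j>|\xi_j|,\qquad\eta_j>c_1\av\eta\qquad\text{for all }j,
\]
where $c_1>0$ is small. The phase differences $e_j\eta_j$ agree with one another up to $o(1)$, and both signs occur. Hence all $\xi_j,\eta_j$ are $o(1)$ in the closed cone. There Eq.~(\ref{log}) gives
\[
\ddt(\xi_j+i\eta_j)=-\Lambda_j\xi_j+\frac{\av{r(\xi+i\eta)}}{r_j}-e_j\frac R{r_j}(\xi_j+i\eta_j)+o(1)\,\eta_j,
\]
with $\Lambda_j\geqslant2c_0^2/L$.

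On the face $\eta_j=c_1\av\eta$, the derivative of $\eta_j-c_1\av\eta$ is at least $(c_0/L-Cc_1-o(1))\av\eta>0$. On the face $\eta_j=\pm\xi_j$, the derivative of $\eta_j\mp\xi_j$ is at least $(\Lambda_j-o(1))\eta_j>0$. So the cone is forward invariant. Inside it, $\dot\eta_j\geqslant c\eta_j$ whenever $e_j=-1$, which contradicts $\eta_j=o(1)$. The initial difference thus cannot lie in the cone, and Lemma \ref{lem:null} applies.
\end{proof}

\subsection{Incoherent Solutions}

\begin{proposition}\label{prop:inc}
If $\delta$ is small and $\nu\leqslant\delta^2$, then the regular solutions with $R\leqslant\delta$ for all large $t$ are null.
\end{proposition}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:std}]
Choose $\delta$ by Proposition \ref{prop:inc}, then $\theta$ by Proposition \ref{prop:coh}, and then $\nu$ by Proposition \ref{prop:quiet}. These choices depend only on $L$. The three propositions cover the regular solutions, and the others are null by Lemma \ref{lem:local}.
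\end{proof}

\section{Networks of (Duffing/Rayleigh) van der Pol Oscillators}

\subsection{Full-state Coupling}

Consider the network
\begin{equation}\label{net}
\begin{split}
\dot x_j&=y_j+a(\av x-x_j),\\
\dot y_j&=-(\alpha x_j^2+\beta y_j^2-\gamma)y_j-\omega^2x_j-\varepsilon x_j^3+b(\av y-y_j).
\end{split}
\end{equation}
For $\varepsilon=0$ and $a=b$, this is the RvdP network with identical full-state coupling of Ref.~\onlinecite{zhang}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma_0>0$ with the following property. Let $\omega>0$, $\alpha,\beta\geqslant0$, $\alpha+\beta>0$, and
\[
0<\gamma\leqslant\gamma_0\omega,\qquad0\leqslant\varepsilon\leqslant\gamma_0\omega(\alpha+3\beta\omega^2).
\]
Then the network (\ref{net}) is almost globally synchronized for every $N\geqslant2$ and every $a=b>0$. More generally, this holds whenever $a,b\geqslant0$, $a+b>0$, and $|a-b|\leqslant2\gamma$.
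\end{theorem}

Measure time in units of $1/\omega$ and $x$ in units of $\sqrt{4\gamma/(\alpha+3\beta\omega^2)}$. After renaming the parameters, a single oscillator becomes
\begin{equation}\label{scaled}
\dot x=y,\qquad\dot y=-x+\gamma\big[(1-\alpha x^2-\beta y^2)y-\varepsilon x^3\big],
\end{equation}
with $\alpha+3\beta=4$, $\gamma\leqslant\gamma_0$, and $\varepsilon\leqslant4\gamma_0$. The conditions on $a,b$ are unchanged. Put $K=(a+b)/\gamma$.

\begin{lemma}\label{lem:absorb}
If $\gamma_0$ is small, then all solutions exist for $t\geqslant0$, and every oscillator eventually remains in a disk whose radius is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:normal}
Fix $K_2$ and $\epsilon>0$, and let $\gamma_0$ be small. For $K\leqslant K_2$, a change of coordinates and of the time unit brings the network on that disk to the form
\begin{equation}\label{nf}
\dot z_j=\frac{2i}\gamma z_j+(1-K-|z_j|^2)z_j+g(z_j)+K\big[M+k(z_j,\mathbf c)\big],
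\end{equation}
with $g$ odd and $g,k=O(\gamma_0)$ in $C^4$. For $K\leqslant1-\epsilon$, a further change gives a standard network with $L=L(\epsilon)$ and $\nu\leqslant C(\epsilon)\gamma_0$. These changes preserve exponential decay of the differences between oscillators.
\end{lemma}

\begin{proof}[Proofs]
See Appendix \ref{appC}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that the differences decay exponentially for almost every initial condition. We choose $K_2$, then $\epsilon$, and then $\gamma_0$.

\textit{Case 1}: $K\geqslant K_2$. On the disk of Lemma \ref{lem:absorb}, the symmetric part of the Jacobian of the virtual system is at most $(C\gamma-\min\{a,b\})I$. Since $\min\{a,b\}\geqslant\gamma(K-2)/2$, Lemma \ref{lem:contract} applies for a large absolute $K_2$.

\textit{Case 2}: $1-\epsilon\leqslant K\leqslant K_2$. We have
\[
(z-z')\cdot(|z|^2z-|z'|^2z')\geqslant\tfrac12(|z|^2+|z'|^2)|z-z'|^2 .
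\]
Hence Eq.~(\ref{nf}) gives
\begin{equation}\label{pair}
\ddt\log|z_j-z_l|\leqslant2\epsilon-\tfrac12(r_j^2+r_l^2)\leqslant2\epsilon-\tfrac14|z_j-z_l|^2 .
\end{equation}
Eventually $|z_j-z_l|\leqslant3\sqrt\epsilon$, and then $\dot R=R-R^3+O(\epsilon)$. So for large $t$ either $R\geqslant1/2$ or $R\leqslant C\epsilon$. In the first event, Eq.~(\ref{pair}) gives exponential decay.

The difference $v$ of two solutions of the second kind satisfies, in the rotating frame,
\[
\|\dot v-(1-K)v-K\av v\|\leqslant C\epsilon\|v\| .
\]
For small $\epsilon$, the cone $|\av v|>\|v-\av v\|$ is forward invariant, and $|\av v|$ grows exponentially in it. These solutions are therefore null by Lemma \ref{lem:null}.

\textit{Case 3}: $0<K\leqslant1-\epsilon$. Apply Lemma \ref{lem:normal} and Theorem \ref{thm:std}.

Once the differences decay exponentially, each oscillator solves Eq.~(\ref{scaled}) with an exponentially decaying force. In normal form, the unforced equation has $\dot r=r-r^3+O(\gamma_0r)$. By averaging\cite{sanders}, it has an exponentially stable limit cycle attracting a fixed annulus around $r=1$. So the oscillators either tend to the origin or converge exponentially to this cycle with a common asymptotic phase. The Jacobian of the network at the origin has eigenvalues with positive real part. By the center-stable manifold theorem, the solutions tending to the origin are null.
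\end{proof}

\begin{example}
The words ``almost every'' cannot be replaced by ``every nonzero.'' For even $N$, the subspace $(x_{j+N/2},y_{j+N/2})=-(x_j,y_j)$ is invariant, and no solution in it approaches the synchronous cycle.
\end{example}

\begin{example}
The bound on $\gamma$ cannot be dropped. Let $N$ be even, $\omega=a=b=1$, $\varepsilon=0$, $\beta>0$, and $\gamma>3+\alpha/\beta$ in Eq.~(\ref{net}). Place half of the oscillators at each of the points $\pm(u,u)$, where $u^2=(\gamma-2)/(\alpha+\beta)$. This is an equilibrium. Its eigenvalues are those of $J$ and $J-I$, where
\[
J=\begin{pmatrix}0&1\\-1-2\alpha u^2&2-2\beta u^2\end{pmatrix}.
\]
Since $\beta u^2>1$, it is asymptotically stable. In particular, the network with $N=6$ and $\alpha=\beta=1$ simulated in Ref.~\onlinecite{zhang} fails to synchronize on an open set once $\gamma>4$.
\end{example}

\subsection{Velocity Coupling}

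\begin{corollary}\label{cor:vdp}
For $0<\gamma\leqslant\gamma_0$, every $N\geqslant2$, and every $b>0$, the network
\[
\ddot x_j+\gamma(x_j^2-1)\dot x_j+x_j=\frac bN\sum_{l=1}^N(\dot x_l-\dot x_j)
\]
is almost globally synchronized.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} covers $b\leqslant2\gamma$. Larger $b$ lies in the known strong-coupling range\cite{wang,stan}, and we include the short argument. Put $F(x)=\gamma(x^3/3-x)$ and $u_j=\dot x_j+F(x_j)+b(x_j-\av x)$, so that $\dot u_j=-x_j$. The differences $\xi=x_j-x_l$ and $\eta=u_j-u_l$ obey
\[
\dot\xi=\eta-q(t)\xi,\qquad\dot\eta=-\xi,\qquad q(t)\geqslant b-\gamma>0 .
\]
They are therefore bounded, and so is the coupling term. The derivative of $\frac12(x_j^2+u_j^2)-x_j\arctan u_j$ then tends to $-\infty$ as $|x_j|+|u_j|\to\infty$. Hence the solution and $q$ are bounded, and $\xi^2+\eta^2-c\xi\eta$ decays exponentially for small $c>0$. The limit set of each oscillator is a compact invariant set of the uncoupled equation, so the last paragraph of the preceding proof applies.
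\end{proof}

\appendix

\section{Proofs of Lemma \ref{lem:local} and Proposition \ref{prop:quiet}}\label{appA}

\subsection{Proof of Lemma \ref{lem:local}}

Since $|g(z)|\leqslant C\nu r|1-r^2|$, we have
\[
\dot r_j=\kappa^{-1}(1+O(\nu))\,r_j(1-r_j^2)+O(R+\nu),
\]
which gives (a).

For (b), take two solutions with the same central indices. Let $A$ be the maximum of $|z_j'-z_j|$ over these indices, and let $B$ be the maximum of $|\log z_j'-\log z_j|$ over the others. Equations (\ref{std}) and (\ref{log}) give
\[
\dot A\geqslant A/(2\kappa)-C(A+B),\qquad\dot B\leqslant C(A+B).
\]
For small $\kappa_0$, the cone $A>B$ is forward invariant and $A$ grows exponentially in it. Lemma \ref{lem:null} applies. \qed

\subsection{Proof of Proposition \ref{prop:quiet}}

\textit{Step 1: nearly critical states.} Let $q$ be the fraction of oscillators with $r<1/\sqrt3$. Thus $q=0$ if $\kappa\leqslant\kappa_0$. On a quiet interval with $R$ bounded below, let $p$ be the fraction in $\Sigma$, with $c_0=1/2$.

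For $R>0$, the zeros of $z\mapsto\kappa^{-1}(1-|z|^2)z+M$ are the points $xM/R$ with $x$ real and $x^3-x=\kappa R$. Put $\Gamma=2/(3\sqrt3)$. For $\kappa R<\Gamma$ there are three roots,
\[
x_-<-1/\sqrt3<x_0<0<1<x_+ .
\]
At these roots the function $(1-x^2)^2/(4\kappa)-Rx$ takes values $V_+<V_-<V_0$. Define
\[
\cF(p,q,R)=pV_++qV_0+(1-p-q)V_-+R^2/2 .
\]
Then $\partial_R\cF=R-px_+-qx_0-(1-p-q)x_-$. The following hold uniformly in $N$ and $\kappa$.

(a) If $\|G\|$ and $R$ are small, then $E-q/(4\kappa)$ is small.

(b) If $\|G\|$ and $\epsilon$ are small and $\kappa R\geqslant\Gamma-\epsilon$, then $E$ is close to one of two numbers $E_1(\kappa)$, $E_2(\kappa)$.

(c) Fix $\epsilon>0$, and suppose that
\begin{equation}\label{range}
R\geqslant\epsilon,\qquad\kappa R\leqslant\Gamma-\epsilon .
\end{equation}
Then $E=\cF+o(1)$ and $\partial_R\cF=o(1)$ as $\|G\|\to0$.

For $\kappa\geqslant\kappa_0$, these follow by taking weak limits of the empirical measures, which are supported on the zeros. In (b), such a limit is either a single cluster with $R^2=1+\kappa$, or it has $\kappa R=\Gamma$ and two clusters whose masses are fixed by the mean $R$. This gives the two energies.

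For $\kappa\leqslant\kappa_0$, case (b) does not occur, and (a) follows from $(1-r_j^2)^2/\kappa\leqslant C\kappa(|G_j|+R)^2$. For (c), if $G_j=o(1)$, its tangential component shows that $z_j$ is nearly parallel to $\pm M$, and its radial component then gives $r_j=|x_\pm|+o(\kappa)$. The remaining oscillators form a fraction $o(1)$ and have bounded energy.

\textit{Step 2: monotonicity.} Consider a sufficiently quiet interval on which Eq.~(\ref{range}) holds. There $p$ is nondecreasing, because $\Sigma$ traps. Also $q$ is nonincreasing, because $\dot r\geqslant\Gamma/\kappa-R-C\nu>0$ at $r=1/\sqrt3$. Let $t<t'$ be two of its times, and mark values at $t'$ by primes. Changing first $R$ and then $(p,q)$ in $\cF$ gives
\begin{equation}\label{sard}
E'-E\leqslant-c\big(|p'-p|+|q'-q|\big)+C(R'-R)^2+o(1)
\end{equation}
as $\|G\|+\|G'\|\to0$. Here $c$ and $C$ depend on $\epsilon$.

\textit{Step 3: for small $\nu$, the energy never rises by $\theta/2$.} Call a time interval a \textit{climb} over $[e,e']$ if $E$ starts at $e$, ends at $e'$, and stays in $[e,e']$. Its height is $e'-e$. A climb contains a climb over each subinterval of $[e,e']$. By Eq.~(\ref{energy}) it lasts at least $(e'-e)/(C\nu)$, so it is $(e'-e)$-quiet for small $\nu$.

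Suppose that there is a climb of height $\theta/2$. Choose in it a climb of small height $\theta_1$ whose energies are at distance at least $\theta/20$ from $E_1$ and $E_2$. By (b) and Eq.~(\ref{smooth}), $\kappa R$ stays a fixed amount below $\Gamma$ on this climb. Hence $q$ is nonincreasing on it.

Let $t^*$ be a time at which $E$ is at the middle level. If $E\geqslant q/(4\kappa)$ at $t^*$, choose a later climb in the top quarter. Otherwise choose an earlier climb in the bottom quarter. In both cases take its height $\theta_2$ small in terms of $\theta_1$. On it $|E-q/(4\kappa)|\geqslant\theta_1/4$. By (a) and Eq.~(\ref{smooth}), it satisfies Eq.~(\ref{range}) with $\epsilon$ independent of $\theta_2$, so Step 2 applies.

Take $n$ equally spaced interior levels of this last climb. At their first hitting times $\dot E\geqslant0$, and so $\|G\|^2\leqslant C\nu$. At two of these times the values of $R$ differ by at most $L/(n-1)$. Equation (\ref{sard}) gives
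\[
\theta_2/(n+1)\leqslant C/n^2+o(1)\qquad(\nu\to0).
\]
This is false if $n$ is large and $\nu$ is then small.

It follows that $\limsup E-\liminf E\leqslant\theta/2$. So the solution is $\theta$-quiet on a half-line.

\textit{Step 4: $R$ does not cross $[\delta/2,\delta]$ on that half-line.} We may decrease $\theta$. Suppose that crossings occur along a sequence with $\theta\to0$, and pass to a subsequence on which $\kappa$ converges. Step 2 applies during each crossing. By Eq.~(\ref{smooth}), we can pick $n+1$ successive times in it at which $\|G\|=o(1)$ and $R$ is within $o(1)$ of equally spaced values spanning $[\delta/2,\delta]$.

Summing Eq.~(\ref{sard}) shows that $p$ and $q$ vary by at most $C/n+o(1)$ over these times. Let $n\to\infty$ sufficiently slowly. By (c), we obtain constants $p$, $q$, and $\kappa\geqslant0$ such that
\[
R=px_++qx_0+(1-p-q)x_-\qquad\text{for all }R\in[\delta/2,\delta].
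\]
If $\kappa=0$, the right side is constant. If $\kappa>0$, its analytic continuation is $O(|R|^{1/3})$ at infinity. Both are contradictions. \qed

\section{Proof of Proposition \ref{prop:inc}}\label{appB}

We use three small constants, chosen in the order $\iota$, $p_*$, $\delta$. Each is small in terms of $L$ and the preceding ones. The constants $C,c$ depend only on $L$.

\subsection{Coordinates}

Put $\Lambda=2/\kappa\geqslant2/L$, and apply Lemma \ref{lem:local}(a) with $\epsilon=2\delta$. Two central oscillators separate exponentially unless they coincide, and the invariant sets $z_j=z_l$ are null. We may thus assume that there is at most one central oscillator. Call it $z_0$ and put $p_0=1/N$. If there is none, put $p_0=0$ and omit $z_0$. By regularity, $\Lambda\leqslant C$ when $p_0>0$. In this appendix, $\av f$ denotes $N^{-1}$ times the sum over the peripheral oscillators only.

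Let $\psi$ be the arithmetic mean of the peripheral phases. Then
\[
\dot\psi=\Omega/\kappa+\varpi,\qquad\varpi=(1-p_0)^{-1}\big\langle\operatorname{Im}[(M+k+g/\kappa)/z]\big\rangle .
\]
Take $\kappa\psi/\Omega$ as the new time $t$, and rotate the plane by $e^{-i\psi}$. Write $z_j=(1+\rho_j)n_j$, where $n_j=e^{i\phi_j}$ and $\av\phi=0$, and put $\tau_j=in_j$. The network becomes
\begin{equation}\label{rot}
\dot\phi_j=\tau_j\cdot M+\cR_1,\qquad
\dot\rho_j=-\Lambda\rho_j+n_j\cdot M+\cR_2,\qquad
\dot z_0=\tfrac\Lambda2z_0+M+\cR_0 .
\end{equation}
This system is exactly periodic in $t$. Its period $T=2\pi\kappa/\Omega$ satisfies $\Lambda T\leqslant4\pi\nu$.

The remainders $\cR_1,\cR_2$ are sums of the terms $\rho_jM$, $\Lambda\rho_j^2$, $k$, and $\varpi$, multiplied by coefficients that are bounded in $C^2$ as functions of $(\phi_j,\rho_j,M,\varpi)$. The remainder $\cR_0$ is formed in the same way from $|z_0|^2z_0$, $g$, $k$, and $\varpi$.

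Define
\[
s=\sigma^2=\min_{\vartheta,u}\av{(\sin(\phi-\vartheta)-u)^2},\qquad
h=|M|+\Lambda\max_j|\rho_j|+\sqrt{p_0}\,|z_0|+\delta s .
\]
Thus $s$ is the smaller eigenvalue of the covariance matrix of the $n_j$, and $h\leqslant C\delta$. The number $\sigma$ measures the distance from a state with two clusters.

Fix a minimizer and put $\varphi=\phi-\vartheta$ and $\ell=\sin\varphi-u$. We have $\av n=O(h)$ and $u=O(h)$. An odd $C^2$ function of $n$ is a combination of $\cos\varphi$ and $\sin\varphi$ up to $O(\sin^2\varphi)$. So the odd entries of $\mathbf c$ are $O(h+s)$. Since $\nu\leqslant\delta^2$, it follows that $k(\cdot,\mathbf c)=O(\delta h)$ in $C^2$ and that $\varpi=O(\delta h)$. Consequently,
\begin{equation}\label{rem}
|\cR_{1,2}|+|\partial_\phi\cR_{1,2}|\leqslant C\delta h,\qquad|\partial_\rho\cR_{1,2}|\leqslant Ch .
\end{equation}

We compare two such solutions at equal values of $t$ and apply Lemma \ref{lem:null} within each level set of $\psi$. By Fubini's theorem, this suffices. Write their difference as
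\[
v=(\eta,\xi,\zeta)=(\phi'-\phi,\ \rho'-\rho,\ z_0'-z_0),\qquad\|v\|^2=\av{\eta^2+\xi^2}+p_0|\zeta|^2 ,
\]
and note that $\av\eta=0$. Along the first solution, define
\[
\mu=\av{\tau\eta+n\xi}+p_0\zeta,\qquad\cA v=\big(\tau\cdot\mu,\ -\Lambda\xi+n\cdot\mu,\ \tfrac\Lambda2\zeta+\mu\big).
\]
The operator $\cA$ is symmetric, and $M'-M=\mu+O(\|v\|^2)$. Equation (\ref{rot}) gives
\begin{equation}\label{lin}
\|\dot v-\cA v\|\leqslant C(\delta+\|v\|)\|v\|,\qquad\|\dot v\|+\|\dot\cA\|\leqslant C\delta .
\end{equation}

\subsection{Solutions with a Spectral Gap}

\begin{lemma}\label{lem:gap}
Suppose that, during a time interval, $\cA$ has no eigenvalue in $(\lambda-\lambda',\lambda+\lambda')$, where $0<\lambda'\leqslant\min\{\lambda,1\}$. Let $v_+$ and $v_-$ be the components of $v$ above and below this gap. Assume that $\delta$ and the initial $\|v\|$ are small in terms of $\lambda'$, and that $\|v_+\|\geqslant\|v_-\|$ initially. Then this inequality persists, $\|v\|\leqslant C\delta/\lambda$, and $\|v_+\|$ grows at exponential rate at least $\lambda$. After a time $t$, we have $\|v_-\|/\|v_+\|\leqslant e^{-\lambda't}+C\delta/\lambda'^2$.
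\end{lemma}

\begin{proof}
The spectral projections have derivatives of norm at most $\|\dot\cA\|/\lambda'$, by the Davis--Kahan bound\cite{davis}. Hence
\begin{equation}\label{pm}
\ddt\|v_+\|\geqslant(\lambda+\lambda')\|v_+\|-\epsilon\|v\|,\qquad
\ddt\|v_-\|\leqslant(\lambda-\lambda')\|v_-\|+\epsilon\|v\|,
\end{equation}
where $\epsilon=C(\delta/\lambda'+\|v\|)$. In the cone, Eq.~(\ref{lin}) gives
\[
\lambda\|v\|/2\leqslant\|\cA v\|\leqslant C\delta+C(\delta+\|v\|)\|v\| .
\]
By continuity, $\|v\|\leqslant C\delta/\lambda$. The other assertions follow from Eq.~(\ref{pm}).
\end{proof}

The matrix $\av{\tau\tau^T}$ has eigenvalues $\varsigma=s+O(\delta)$ and $\varsigma=1-p_0-s+O(\delta)$. Every positive eigenvalue $x$ of $\cA$ satisfies
\[
\frac\varsigma x+\frac{1-p_0-\varsigma}{x+\Lambda}+\frac{p_0}{x-\Lambda/2}=1
\]
for one of them. The last term is absent if $p_0=0$. If $p_0>0$, then $\Lambda/2$ is not an eigenvalue, because it would force $\mu=0$ and then $v=0$. This equation yields the following gaps.

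1. If $p_0\geqslant p_*$, there is no eigenvalue within $cp_*$ of $\Lambda/2$.

2. If $p_0<p_*$ and $\Lambda\leqslant4/5$, there is none in $(0,1/(10L))$.

3. If $p_0<p_*$, $\Lambda\geqslant4/5$, and $s\leqslant\iota^2$, there is none in $(1/4,1/3)$.

4. If $p_0<p_*$ and $s\geqslant\iota^2/2$, there is none in $(0,\iota^2/4)$.

In each case there is an eigenvalue above the gap, since both values of $\varsigma$ are Rayleigh quotients, and so is $\Lambda/2+p_0$ when $p_0>0$. A top eigenvector has $\av\eta=O(\delta)\|v\|$. The open cone $\|v_+\|>\|v_-\|$ therefore meets the hyperplane $\av\eta=0$.

By Lemmas \ref{lem:gap} and \ref{lem:null}, the solutions that eventually remain in case 1, 2, or 3 are null. We may now assume that
\begin{equation}\label{hard}
p_0<p_*,\qquad\Lambda\geqslant4/5,\qquad s>\iota^2\ \text{ initially and at arbitrarily late times.}
\end{equation}
A \textit{visit} is a maximal interval $[t_1,t_2]$ on which $s\leqslant\iota^2$ and which contains a time with $s<\iota^2/2$. Every visit is bounded, and $s=\iota^2$ at its ends.

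\subsection{Estimates Near Two Clusters}

During a visit, $\vartheta$ is a smooth function of the covariance matrix, so $|\dot\vartheta|\leqslant Ch$. The subscripts $\parallel$ and $\perp$ denote components along $e^{i\vartheta}$ and $ie^{i\vartheta}$.

Let $\Pi$ be the orthogonal projection onto the span of the sequences $1$ and $\cos\varphi$, which are nearly orthonormal. Write $\tilde f=f-\Pi f$. By minimality, $\Pi\ell=0$ and $\|\ell\|=\sigma$. Put $\|f\|_*=\|f\|+\|\tilde f\|/\sigma$. Then
\begin{equation}\label{dual}
|\av{ff'}|\leqslant\|f\|_*\big(\|\Pi f'\|+\sigma\|(1-\Pi)f'\|\big).
\end{equation}

Let $F(\phi,f)$ be $2\pi$-periodic in $\phi$, with Lipschitz constants $L_\phi$ and $L_f$ in its two arguments. For any scalar or vector sequence $f$,
\begin{equation}\label{interp}
\|(1-\Pi)F(\phi,f)\|\leqslant CL_\phi\sigma+CL_f\big(\sigma\|f\|+\|\tilde f\|\big).
\end{equation}
To see this, replace $f$ by $\Pi f$, at a cost of $L_f\|\tilde f\|$. The result is a function of $\varphi$ with Lipschitz constant $C(L_\phi+L_f\|f\|)$. Interpolate it at the two zeros of $\ell$ by an affine function of $\cos\varphi$. The error is at most $C|\ell|$ times that constant. The same argument shows that multiplication by $\cos\varphi$ or $\sin\varphi$ is bounded in $\|\cdot\|_*$.

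As long as $\|\tilde\rho\|\leqslant\sigma$, Eqs.~(\ref{rem}) and (\ref{interp}) give $\|\dot\phi\|_*\leqslant Ch$. Differentiating the minima that define $s$ and $\|\tilde f\|$ then gives
\begin{equation}\label{slow}
|\dot s|=2|\av{\ell\,\dot\phi\cos\varphi}|\leqslant Chs,\qquad
\ddt\|\tilde f\|=\av{\tilde f\dot f}/\|\tilde f\|+O(h\sigma\|f\|).
\end{equation}
In particular, $\ddt\|\tilde\rho\|\leqslant-\Lambda\|\tilde\rho\|+C\delta\sigma$. Since $\sigma(t_1)=\iota$, it follows that $\sigma>0$ and $\Lambda\|\tilde\rho\|\leqslant C(\delta/\iota)\sigma\leqslant\iota\sigma$ throughout the visit. So Eq.~(\ref{slow}) holds throughout the visit.

For the difference $v$, define
\begin{gather*}
U=\av{\eta\cos\varphi}+\frac{\av{\xi\sin\varphi}}{1+\Lambda},\qquad w=-\av{\ell\eta},\qquad d=\av{\xi\cos\varphi},\\
Y=\sigma\|\tilde\eta\|,\qquad Z=|\av\xi|+\sigma\|\tilde\xi\|,\\
A=|U|+\sqrt{p_0}\,|\zeta|,\qquad B=|d|+20Y+Z,\qquad X=A+B .
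\end{gather*}
Then $|w|\leqslant Y$, and $X$ is comparable to
\[
\|\Pi\eta\|+\|\Pi\xi\|+\sigma\|\tilde\eta\|+\sigma\|\tilde\xi\|+\sqrt{p_0}\,|\zeta| .
\]
In particular, $c\sigma\|v\|\leqslant X\leqslant C\|v\|$. Let $\bar h=h+h'$, where $h'$ belongs to the second solution.

\begin{lemma}\label{lem:ineq}
Suppose that, during a visit,
\begin{equation}\label{close}
\|v\|\leqslant\iota,\qquad\|\tilde\eta\|+\Lambda\|\tilde\xi\|\leqslant\iota\sigma .
\end{equation}
Then
\begin{gather}
\dot A\geqslant A/3-C\iota X,\qquad\dot d=(1-\Lambda)d+w+O(\iota X),\qquad\dot Z\leqslant-\Lambda Z+C\iota X,\label{fast}\\
|\dot w-s(w+d)|\leqslant C(\iota s+\bar h)X,\qquad|\dot Y|\leqslant s|w+d|+C(\iota s+\bar h)X .\label{weak}
\end{gather}
The \emph{strong cone} $A\geqslant\sqrt\iota\,B$ is forward invariant, and $\dot A\geqslant A/4$ in it.
\end{lemma}

\begin{proof}
Equation (\ref{close}) gives $\|v\|^2\leqslant C\iota X$. By Taylor's formula and Eq.~(\ref{dual}), the averages of a function bounded in $C^2$ differ by $O(X)$ between the two solutions. Subtracting the equations (\ref{rot}), we obtain
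\[
(\dot\eta_j,\dot\xi_j)=(\tau_j\cdot\mu,\ -\Lambda\xi_j+n_j\cdot\mu)+F_j(\eta_j,\xi_j)+f_j .
\]

Here $F_j$ is the mean-value matrix of $(\tau\cdot M'+\cR_1,\ n\cdot M'+\cR_2)$ in $(\phi,\rho)$, with the averages of the second solution held fixed. Thus $|F_j|\leqslant C\bar h$. It has Lipschitz constant $C\delta$ in $\phi_j$ and $C$ in $(\eta_j,\Lambda\rho_j,\Lambda\xi_j)$. By Eq.~(\ref{interp}), $\|F\|_*\leqslant C\iota$.

The same expansion and $\av\tau=O(\delta)$ give $\varpi'-\varpi=O(\iota X)$. The term $f_j$ collects the effect of $M'-M-\mu$ and the change of $\cR_{1,2}$ caused by the change of $(M,\mathbf c,\varpi)$. By the form of $\cR_{1,2}$ and Eq.~(\ref{interp}), $\|f\|_*\leqslant C\iota X$.

In the frame $(\parallel,\perp)$ we have $\tau=(-\sin\varphi,\cos\varphi)$ and $n=(\cos\varphi,\sin\varphi)$. Hence
\[
\mu_\parallel=w+d+O(\iota X),\qquad\mu_\perp=\av{\eta\cos\varphi+\xi\sin\varphi}+O(\iota X).
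\]
Pair the equations with $1$, $\cos\varphi$, and $\sin\varphi$. By Eq.~(\ref{dual}), $F$ and $f$ contribute $O(\iota X)$, and the time derivatives of the test functions contribute $O(hX)$. This gives $\dot U=U+O(\iota X)$, the equation for $d$, and $\ddt\av\xi=-\Lambda\av\xi+O(\iota X)$. Also
\[
\ddt\sqrt{p_0}\,|\zeta|\geqslant(\Lambda/2-C\delta)\sqrt{p_0}\,|\zeta|-C\sqrt{p_*}\,X,
\]
which completes the bound for $\dot A$.

Next, $(1-\Pi)(\tau\cdot\mu)=-\mu_\parallel\ell$ and $(1-\Pi)(n\cdot\mu)=\mu_\perp\ell$, while
\[
\sigma\|F(\eta,\xi)\|+\sigma\|\tilde f\|\leqslant C(\bar h+\iota s)X .
\]
Together with Eq.~(\ref{slow}) and $w=-\av{\eta\sin\varphi}$, these give Eq.~(\ref{weak}) and the bound for $\dot Z$.

Finally, $\Lambda\geqslant4/5$ implies $\dot B\leqslant B/5+C\iota X$. In the strong cone $\iota X\leqslant2\sqrt\iota A$, and on its boundary $X\leqslant2B$. This proves the last assertion.
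\end{proof}

\subsection{Comparison of a Solution with Its Own Shift}

The growth in Eq.~(\ref{weak}) has rate $s$, which may be arbitrarily small. It can be used only if $h$ is much smaller than $s$. The next lemma shows that this is forced on any solution that later leaves the two-cluster region.

\begin{lemma}\label{lem:shift}
A solution satisfying Eq.~(\ref{hard}) has $h\leqslant C\sqrt\delta\,s$ at all times.
\end{lemma}

\begin{proof}
Outside visits this follows from $h\leqslant C\delta$. Within a visit, take $z'(t)=z(t+T)$ as the second solution. Since $|\dot h|\leqslant C\Lambda h$, the function $h$ changes by a factor $1+O(\nu)$ over a period. Integrating the virtual system over one period gives
\[
\eta_j=T(\tau_j\cdot M+\cR_3),\qquad\xi_j=(e^{-\Lambda T}-1)\rho_j+T\cR_4,\qquad\zeta=T\big(\tfrac\Lambda2z_0+O(\delta|z_0|+h)\big).
\]
Here $\cR_3$ and $\cR_4$ are functions of $(\phi_j,\rho_j)$. The first obeys the bounds (\ref{rem}), and the second is $O(h)$ in $C^1$. By Eq.~(\ref{interp}), condition (\ref{close}) holds, and
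\begin{equation}\label{shift}
\begin{gathered}
w=Ts\big(M_\parallel+O(\iota h)\big),\qquad Y\leqslant CTsh,\qquad X\leqslant CTh,\\
|M_\perp|+\sqrt{p_0}\,|z_0|\leqslant CA/T+C\iota h .
\end{gathered}
\end{equation}

If $v(t)$ is in the strong cone, then $A(t)\leqslant CT\delta e^{-(t_2-t)/4}$. On the other hand, $s(t)\geqslant\iota^2e^{-C\delta(t_2-t)}$. Hence, throughout the visit,
\begin{equation}\label{slave}
A\leqslant\sqrt\iota\,B+T\sqrt\delta\,s^2 .
\end{equation}
Put $m(t)=T^{-1}\int_t^{t+T}M_\parallel$, so that $m=M_\parallel+O(\iota h)$. Since $\vartheta(t+T)-\vartheta(t)=O(X)$, Eqs.~(\ref{shift}) and (\ref{slave}) give
\begin{equation}\label{m}
T\dot m=w+d+O(\iota X),\qquad|M|+\sqrt{p_0}\,|z_0|\leqslant|m|+C\sqrt\iota\,h+C\sqrt\delta\,s .
\end{equation}

\textit{Claim.} Let $H$ be Lipschitz on $[t_1,t]$, with $H\geqslant\max\{|m|,\frac12\sqrt\delta\,s\}$ and $\dot H\geqslant-H/10$. Then $h\leqslant CH$ and $X\leqslant C(|d|+TsH)$ on $[t_1,t]$.

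To prove this, let $\varrho=\Lambda\max_j|\rho_j|$. Equation (\ref{m}) gives $h\leqslant CH+2\varrho$ and
\[
\dot\varrho\leqslant\Lambda(-\varrho+|M|+C\delta h)\leqslant\Lambda(CH-\varrho/2).
\]
Since $\varrho\leqslant C\delta\leqslant H$ at $t_1$, we obtain $\varrho\leqslant CH$ and $h\leqslant CH$.

Put $Q=TsH$. Then $\dot Q\geqslant-Q/5$, $Y\leqslant CQ$, and $X\leqslant C(|d|+Z+Q)$ by Eq.~(\ref{slave}). For a large constant $C_1$, Eq.~(\ref{fast}) and $\Lambda\geqslant4/5$ show that $D=|d|+C_1Q$ satisfies
\[
\dot D\geqslant(\tfrac12-\Lambda)D-C\iota X .
\]
Thus $\dot Z<\dot D$ whenever $Z=D$. At $t_1$ we have $Z\leqslant CT\delta\leqslant D$. So $Z\leqslant D$ persists, and the claim follows.

If $|m|<\sqrt\delta\,s$ throughout the visit, the claim with $H=\sqrt\delta\,s$ proves the lemma. Otherwise let $t_*$ be the first time of equality. Replacing $\vartheta$ by $\vartheta+\pi$ if necessary, assume that $m(t_*)>0$. Use $H=\sqrt\delta\,s$ up to $t_*$. Afterwards use $H=m$, for as long as
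\begin{equation}\label{boot}
m\geqslant\tfrac12\sqrt\delta\,s,\qquad\dot m\geqslant-m/10 .
\end{equation}
At $t_*$ and during this time, the claim gives $w=Tsm(1+O(\iota))>0$ and $X\leqslant C(|d|+w)$. Put $y=(w+d)/w$. Equations (\ref{fast}), (\ref{weak}), and (\ref{m}) give
\[
\dot m/m=s\big[y+O(\iota)(1+|y|)\big],
\]
and, when $|y|\leqslant1$,
\[
\dot y=y+\Lambda(1-y)+O(\iota)\geqslant1/2 .
\]

At $t_*$ we have $\dot m/m\geqslant\dot s/s\geqslant-C\sqrt\delta\,s$, so $y(t_*)\geqslant-C\iota$. Therefore $y\geqslant-C\iota$ from then on, and $y\geqslant1$ after $t_*+3$. Hence $\dot m/m\geqslant-C\iota s$ from $t_*$ on, and $\dot m/m\geqslant s/2$ after $t_*+3$.

Moreover, $|\dot s|/s\leqslant Ch\leqslant Cm$. So $m/s$ loses at most a fraction $C\iota$ of its value before $t_*+3$. After that it increases whenever $m\leqslant\sqrt\delta\,s$. Thus Eq.~(\ref{boot}) persists until $t_2$. There $m\geqslant\frac12\sqrt\delta\,\iota^2>\delta$, which contradicts $|M|\leqslant\delta$.
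\end{proof}

\subsection{Carrying the Cone Through a Visit}

Take two solutions satisfying Eq.~(\ref{hard}). Suppose that their initial difference is small and has $\|v_+\|>\|v_-\|$ for the gap in case 4, where $\lambda=\lambda'=\iota^2/8$. By Lemma \ref{lem:null}, it suffices to derive a contradiction. Below, $o(1)$ refers to $p_*,\delta\to0$ with $\iota$ fixed, and $c_\iota$ denotes positive constants depending on $L$ and $\iota$.

\textit{Step 1: entering a visit.} Lemma \ref{lem:gap} applies up to the first time $t_e$ in the next visit at which $s=\iota^2/2$. By Eq.~(\ref{slow}), $t_e-t_1\geqslant c/\delta$. At $t_e$, therefore, $\|v_-\|=o(\|v\|)$, and $\|v\|$ has grown by a factor that tends to infinity as $\delta\to0$.

The terms of $\cA$ coupling $\zeta$ to the other variables have norm $O(\sqrt{p_*})$. Up to $o(\|v\|)$, we thus have
\[
v=a_1(-\sin\varphi,\ b_1\cos\varphi,\ 0)+a_2(\cos\varphi,\ b_2\sin\varphi,\ 0)+(0,0,\zeta),
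\]
where each $b_i\in(0,1)$ has the form $x/(x+\Lambda)$ for a positive eigenvalue $x$. Choose $\vartheta$ modulo $\pi$ so that $a_1\geqslant0$. Up to $o(\|v\|)$,
\[
w=Y=sa_1,\qquad0\leqslant d\leqslant a_1,\qquad|U|\geqslant|a_2|/2,\qquad Z\leqslant s|a_2| .
\]
If $v$ is not in the strong cone, then $|a_2|+\sqrt{p_0}\,|\zeta|\leqslant C\sqrt\iota\,a_1$. In that event $w\geqslant c_\iota\|v\|$, and $v$ lies in the \textit{weak cone}
\[
A\leqslant\sqrt\iota\,B,\qquad w\geqslant Y/2,\qquad d\geqslant-w/4,\qquad Z\leqslant w+d .
\]
In the weak cone, $X\leqslant C(w+d)$.

\textit{Step 2: the solutions stay close.} Suppose that $v$ is in one of the two cones and that $\|v\|\leqslant\iota\sigma/2$, as holds at $t_e$. Then $\sigma'\leqslant2\sigma$. Lemma \ref{lem:shift}, applied to both solutions, gives $\bar h\leqslant C\sqrt\delta\,s$. Since $\Lambda|\xi_j|\leqslant\bar h$, condition (\ref{close}) holds.

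Also $\av{\tau\eta}=\av{n'}-\av n+O(\|v\|^2)$, so $A+|w|+|d|\leqslant C(\bar h+\|v\|^2)$. In either cone, this yields
\[
\sigma\|v\|\leqslant CX\leqslant C\iota^{-1/2}\big(\sqrt\delta\,s+\|v\|^2\big).
\]
Absorbing the last term gives $\|v\|\leqslant C\sqrt{\delta/\iota}\,\sigma$. So the closeness assumption persists while $v$ remains in the cones.

\textit{Step 3: the union of the cones is invariant.} On the last three faces of the weak cone, Lemma \ref{lem:ineq} and Step 2 give
\begin{align*}
\dot w-\dot Y/2&\geqslant s(w+d)/2-C\iota sX>0&&\text{if }w=Y/2,\\
\dot d+\dot w/4&\geqslant(w+d)-\Lambda d-C\iota X>0&&\text{if }d=-w/4,\\
\dot w+\dot d-\dot Z&\geqslant(w+d)+\Lambda w-C\iota X>0&&\text{if }Z=w+d .
\end{align*}
So $v$ can leave the weak cone only by entering the strong cone, which is invariant.

Put $\Theta=w$ before this happens and $\Theta=A/\sqrt\iota$ once $v$ is in the strong cone. At a switch $\Theta$ jumps upward, since $B\geqslant w$. On $[t_e,t_2]$ we have
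\[
\dot\Theta\geqslant csX,\qquad\Theta\leqslant X/\sqrt\iota,\qquad\Theta(t_e)\geqslant c_\iota\|v(t_e)\| .
\]
In particular, $\|v\|\geqslant c_\iota\|v(t_e)\|$ on this interval.

\textit{Step 4: leaving the visit.} During its last $c/\delta$ units of time, $s\geqslant\iota^2/2$. There the gap of case 4 is available, and $\dot\Theta\geqslant c_\iota\|v\|$, so $\Theta$ grows at an exponential rate $c_\iota$.

Suppose that $\|v_+\|<\|v_-\|$ throughout this stretch. Equation (\ref{pm}) then gives $\|v(t)\|\leqslant2e^{o(1)(t-t')}\|v(t')\|$ for $t'\leqslant t$. Let $t_3$ be one unit after the stretch begins. Integrating $\dot\Theta$ over that unit gives $\Theta(t_3)\geqslant c_\iota\|v(t_3)\|$. Hence
\[
\|v(t_2)\|\geqslant c_\iota e^{c_\iota(t_2-t_3)}\|v(t_3)\|,
\]
which contradicts the preceding upper bound for small $\delta$. So $v$ returns to the cone of Lemma \ref{lem:gap} by time $t_2$, and Steps 1--4 can be repeated.

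Each visit loses at most a factor $c_\iota$ after $t_e$, and for small $\delta$ it gains at least $2/c_\iota$ before $t_e$. If there are infinitely many visits, $\|v\|$ is unbounded. If there are finitely many, Lemma \ref{lem:gap} gives exponential growth after the last one. Both contradict the bound $\|v\|\leqslant C\delta/\lambda$ of that lemma. This proves Proposition \ref{prop:inc}. \qed

\section{Proofs of Lemmas \ref{lem:absorb} and \ref{lem:normal}}\label{appC}

\subsection{Proof of Lemma \ref{lem:absorb}}

Let $r^2=x^2+y^2$ and $D=(\alpha x^2+\beta y^2)y^2$, so that $D\geqslant\min\{x^2y^2,y^4\}$. For a large constant $P$, put
\[
V=\frac{r^2}2+\frac{\gamma\varepsilon x^4}4+\gamma(q_1+q_2),\qquad q_1=-\frac{18xy^5}{(1+r^2)^2},\qquad q_2=\frac{Pxy}{P+r^2}.
\]
Both $q_i$ have bounded Hessians. For $\gamma_0$ small in terms of $P$, the function $V$ is convex, $r^2/4\leqslant V\leqslant r^2+r^4$, and $|\partial_yV|\leqslant2|y|+1$. We also have
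\[
|\partial_yq_1|\leqslant\frac{C|x|y^4}{(1+r^2)^2},\qquad|\partial_yq_2|\leqslant\frac{P|x|}{P+r^2},\qquad-x^3\partial_yq_2\leqslant Py^2 .
\]
Along Eq.~(\ref{scaled}), the terms of order $\gamma^2$ in $\dot V$ are therefore at most $C(P)\gamma^2(1+y^2+D)$. Consequently,
\[
\frac{\dot V}\gamma\leqslant1+4y^2-\frac D2-18\,\frac{y^6-5x^2y^4}{(1+r^2)^2}-\frac{Pr^2}{P+r^2}\leqslant C_2-13y^2-\frac{Pr^2}{P+r^2},
\]
with $C_2$ independent of $P$. The second inequality holds because
\[
17-\frac{\alpha x^2+\beta y^2}2-18\,\frac{y^4-5x^2y^2}{(1+r^2)^2}
\]
is bounded above and is negative for large $|y|$, uniformly in $x$. To see this, treat $|x|\geqslant15$ and $|x|\leqslant15$ separately.

Split the coupling into $a(\av x-x_j,\av y-y_j)$ and $(b-a)(0,\av y-y_j)$. By convexity, the first part adds at most $a(\av V-V_j)$ to $\dot V_j$. Since $|b-a|\leqslant2\gamma$, the second adds at most $\gamma(2+7y_j^2+3\av{y^2})$. If $j$ maximizes $V_j$, we obtain
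\[
\ddt\big(\max_lV_l+\av V\big)\leqslant\gamma\Big(2C_2+4-\frac{Pr_j^2}{P+r_j^2}\Big).
\]
Take $P=4C_2+10$. The right side is at most $-\gamma$ whenever $r_j^2\geqslant P$. Since $0\leqslant\av V\leqslant\max_lV_l$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:normal}}

Put $\zeta_j=x_j-iy_j$ and $K'=(a-b)/\gamma$, so that $|K'|\leqslant K$. In the time $\gamma t/2$, the network is
\[
\dot\zeta_j=\frac{2i}\gamma\zeta_j+P(\zeta_j)+K\av\zeta+K'\overline{\av\zeta}.
\]
Here $P$ is an odd cubic polynomial in $\zeta,\bar\zeta$ with bounded coefficients. Its resonant part is $(1-K)\zeta-(1-\frac34i\varepsilon)|\zeta|^2\zeta$.

The common shift $u_j=\zeta_j+\gamma K'\overline{\av\zeta}/(4i)$ removes the last term. It leaves a remainder equal to $\gamma K$ times a polynomial in $u_j$ and the moments of $u$ of degree at most three. This remainder vanishes when the odd moments vanish.

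Next substitute $z_j=u_j+\gamma q(u_j)$, where the odd cubic polynomial $q$ removes the nonresonant monomials of $P$. This gives Eq.~(\ref{nf}), with $g$ odd and $g,k=O(\gamma_0)$ in every fixed $C^n$ norm. Condition 3 of a standard network holds, with $\mathbf C$ listing the monomials in the components of $u$.

Now let $K\leqslant1-\epsilon$, and allow constants to depend on $\epsilon$. Divide $z$ by $\sqrt{1-K}$ and multiply time by $1-K$. The coupling coefficient becomes $K/(1-K)$. The remaining part of the vector field is odd and has the form
\[
i\Omega_0z+(1-|z|^2)z+O(\gamma_0),\qquad\Omega_0\geqslant2/\gamma .
\]
By averaging\cite{sanders}, this planar field has a periodic solution $e^{i\theta}U_0(\theta)$ with $\dot\theta=\Omega_1=\Omega_0+O(\gamma_0)$. Its variational equation has a Floquet solution $e^{-\lambda t}e^{i\theta}U_1(\theta)$ with $\lambda=2+O(\gamma_0)$. Both $U_0$ and $U_1$ are $1+O(\gamma_0)$, and they are $\pi$-periodic by oddness. Their differential equations show that $\Omega_0U_0'$ and $\Omega_0U_1'$ are $O(\gamma_0)$ in every fixed $C^n$ norm.

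Let $\chi$ be a cutoff supported in $|\rho|<1/2$ and equal to $1$ near $0$. Introduce new coordinates through the odd map
\[
\mathcal H:\ (1+\rho)e^{i\theta}\longmapsto e^{i\theta}\Big[1+\rho+\chi(\rho)\big(U_0-1+\rho(U_1-1)\big)\Big].
\]
By the bounds on $\Omega_0U_i'$, the planar field becomes $i\Omega_1z+(1-|z|^2)z+O(\gamma_0)$ in $C^4$. By construction it satisfies $\dot\theta=\Omega_1+O(\rho^2)$ and $\dot\rho=-\lambda\rho+O(\rho^2)$. Multiplying time by $\lambda/2$ therefore gives condition 2.

The coupling keeps the form $M+k$, with condition 3, once the odd functions $z$ and $(\mathcal H(z)-z)/\gamma_0$ are added to $\mathbf C$. Its coefficient is now $\kappa=2K/(\lambda(1-K))$. Multiplying time by $\kappa$ gives Eq.~(\ref{std}). Each step applies the same translation or diffeomorphism to all oscillators, so it preserves exponential decay of their differences. \qed

\end{document}
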